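# The Allee Plasticity Rule Stops Learning: Freezing Time and Permanent Memory for Random Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

The Allee plasticity rule multiplies Oja's rule, with decay coefficient $1/K$, by the factor $1-A/\|\mathbf W\|^2$. We ask what a neuron with this rule finally remembers if independent random binary associations keep arriving. For one post-synaptic neuron with $N$ inputs, a small constant learning rate $\eta$, and almost every initial condition, we prove that learning stops: the weights converge almost surely to a point of the sphere $\|\mathbf W\|^2=A$. We then let $N\to\infty$ with $\eta N$ fixed. For large enough initial weights, the learning period is linear in $N$ if $A>\eta KN/8$, has mean of order $N^{4/3}$ at equality, and is exponential in $N$ otherwise. The leading constants and the exponent are explicit. In the last two regimes, the final weights store a window of consecutive patterns with a bell-shaped retention curve. When both rules are tuned for a prescribed accuracy, this permanent window holds strictly more patterns than the transient memory of Oja's rule, and over 24% more at the critical threshold.

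## 1 Introduction

A synapse exposed to an endless stream of patterns cannot keep all of them. The classical remedy is a palimpsest rule, in which weight decay or clipping lets new memories replace old ones (Mézard et al. (1986); Parisi (1986); Derrida and Nadal (1987)). Later work includes multi-timescale synapses (Benna and Fusi (2016)) and bounded Hopfield networks (Marinari et al. (2026); Lepre (2026)). With an imposed binary output, the rule of Oja (1982) is a palimpsest with exponential forgetting.

Kwessi (2022) added to Oja's rule a threshold $A$ modeled on the Allee effect in ecology. Kwessi (2025) applied the new rule to associative memory and proposed, with support from simulations, that it improves capacity. The theorems in both papers concern local stability and bifurcations of deterministic systems with constant input. In those systems the threshold can attract or repel, and weights below it can go extinct.

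One feature of the rule has no counterpart in Oja's: on the sphere $\|\mathbf W\|^2=A$, the update vanishes for every pattern. This raises a question that appears to be new. *Does an Allee neuron go on learning, and if not, which memories does it keep?* For one neuron receiving independent random binary patterns, our contributions are:

1) For a small constant learning rate and almost every initial condition, the weights freeze on the threshold sphere almost surely.

2) For many inputs and large enough initial weights, the freezing time has three regimes, whose asymptotics we compute.

3) In the same limit, we find the retrieval accuracy of the frozen weights as a function of when a pattern was shown.

4) At and below the critical threshold, the resulting capacity exceeds that of Oja's rule.

Several ideas are borrowed. Invariant sets that trap stochastic learning are studied by Chen et al. (2023), whose local supermartingale argument resembles our Lemma A.1, and by Joudaki et al. (2025). The scaling $\eta\propto1/N$ follows Saad and Solla (1995) and Ben Arous et al. (2022). The escape estimates adapt the method of Freidlin and Wentzell (2012). The integral in the critical regime is the known passage time of a diffusion through a saddle-node (Lindner et al. (2003); Hathcock and Sethna (2021)). Since the weight norm is not a Markov chain here, we prove the estimates directly.

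Section 2 sets up the model, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2 Materials and Methods

### 2.1 Model description

Let $(\mathbf u_t,v_t)$, $t\ge1$, be independent and uniform on $\{\pm1\}^N\times\{\pm1\}$, and let $A,K,\eta>0$. For one post-synaptic neuron, the associative rule of Kwessi (2025) is
$$
\mathbf W_{t+1}=\mathbf W_t+\eta\,v_{t+1}\left(\mathbf u_{t+1}-K^{-1}\mathbf W_tv_{t+1}\right)\left(1-\frac{A}{\|\mathbf W_t\|^2}\right).\tag{2.1}
$$
The rule is undefined at $\mathbf 0$. We therefore always take a deterministic $\mathbf W_0\neq\mathbf 0$ that is *admissible*, meaning that no finite sequence of patterns sends it to $\mathbf 0$.

To test pattern $t$, we flip each entry of $\mathbf u_t$ independently with probability $\sigma\in[0,1/2)$, which gives a cue $\tilde{\mathbf u}_t$. The weights $\mathbf W$ *retrieve* the pattern if $v_t\langle\mathbf W,\tilde{\mathbf u}_t\rangle>0$.

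Put
$$
\epsilon=\frac\eta K,\qquad \gamma=\epsilon N,\qquad a=\frac{A}{\eta KN},\qquad y_t=\frac{\|\mathbf W_t\|^2}{\eta KN},\qquad h(y)=1-\frac ay .
$$
With $w_t=\mathbf W_t/K$, $\xi_t=v_t\mathbf u_t$ and $h_t=h(y_t)$, the rule becomes
$$
w_{t+1}=w_t+\epsilon h_t(\xi_{t+1}-w_t),\qquad \|w_t\|^2=\gamma y_t.\tag{2.2}
$$
Whenever $N\to\infty$, the numbers $a,\gamma,y_0$ are held fixed.

### 2.2 Intuition behind the model

A new pattern is nearly orthogonal to $w_t$. On average it adds about $\epsilon h_t^2$ to $y_t$, while decay removes $2\epsilon h_ty_t$. On the time scale $1/\epsilon$, this suggests the equation
$$
Y'=h(Y)\bigl(h(Y)-2Y\bigr).\tag{2.3}
$$
The gain is quadratic in $h$ and the loss is linear, so the threshold $Y=a$ always attracts. For $a\le1/8$, the other fixed points are
$$
y_\pm=\frac{1\pm r}{4},\qquad r=\sqrt{1-8a}.
$$
When $a<1/8$, the point $y_+$ is a stable state of continued learning, and $y_->a$ is a barrier between it and the threshold. The two merge at $a=1/8$. For $a>1/8$ we set $y_-=\infty$. In every case, the basin of $a$ under (2.3) is $(0,y_-)$.

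## 3 Results

### 3.1 Freezing on the threshold

**Theorem 3.1.** *Suppose that*
$$
2\eta\left(K^{-1}+\sqrt{N/A}\right)<1.\tag{3.1}
$$
*Then every $\mathbf W_0$ with $\|\mathbf W_0\|^2\ge A$ is admissible, as is Lebesgue-almost every other $\mathbf W_0$. From any admissible start, almost surely, $\mathbf W_t$ converges to a limit $\mathbf W_\infty$ with*
$$
\|\mathbf W_\infty\|^2=A,\qquad \sup_t\,(1-\epsilon/2)^{-t}\,\|\mathbf W_t-\mathbf W_\infty\|<\infty .
$$

**Remark.** Condition (3.1) reads $2\epsilon+2\sqrt{\epsilon/a}<1$, so it holds for all large $N$. It also holds for the values $\eta=0.01$, $K=5$, $A=1$ simulated in Kwessi (2025), with $N=125$. Subthreshold weights do not go extinct here. This is consistent with the earlier extinction results, in which the neuron generates its own output.

### 3.2 Length of the learning period

From now on assume $y_0\ne a$, and fix $y_*$ strictly between $a$ and $\min(y_0,y_-)$. Let $T$ be the first time that $y_t\le y_*$ if $y_*>a$, or that $y_t\ge y_*$ if $y_*<a$. By Lemma A.2, the weights are close to their limit $O(N)$ steps after $T$, so $T$ measures the learning period.

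**Theorem 3.2.** *Let $N\to\infty$.*

*(a) If $y_0<y_-$, which is automatic for $a>1/8$, then in probability*
$$
\frac{\gamma T}{N}\to R_0:=\int_{y_0}^{y_*}\frac{dy}{h(y)(h(y)-2y)} .
$$

*(b) If $a=1/8$ and $y_0>1/4$, then*
$$
\mathbb E T\sim\frac{\sqrt\pi\,\Gamma(1/6)}{3^{5/6}\,\gamma}\,N^{4/3}.
$$

*(c) If $a<1/8$ and $y_0>y_-$, then $N^{-1}\log\mathbb ET\to I$, and $N^{-1}\log T\to I$ in probability, where*
$$
I=\tfrac12\left[(1+r^2)\operatorname{artanh}r-r\right].
$$

### 3.3 Memory storage

Set $R_0=\infty$ when $y_0\ge y_-$. Let $Y$ solve (2.3) with $Y(0)=y_*$, and put
$$
H(s)=h(Y(s)),\qquad D(s)=\exp\left(-\int_s^\infty H\right),\qquad \rho(s)=\frac{H(s)D(s)}{\sqrt a}.
$$
We call $\rho$ the *retention curve*. Changing $y_*$ only translates it. Let $\Phi$ be the standard normal distribution function.

**Theorem 3.3.** *Let $N\to\infty$. If $y_0<y_-$, assume also that $\|\mathbf W_0\|_\infty/\|\mathbf W_0\|\to0$. Fix real numbers $\beta>\alpha>-R_0$. Among the patterns with $\alpha<\epsilon(t-T)\le\beta$, the fraction retrieved by $\mathbf W_\infty$ converges in probability to*
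$$
\frac1{\beta-\alpha}\int_\alpha^\beta\Phi\bigl((1-2\sigma)\sqrt\gamma\,\rho(s)\bigr)\,ds .
$$
*If $y_0\ge y_-$, then $\int_{\mathbb R}\rho^2=1$.*

**Remark.** In regime (c), a rare fluctuation decides where the stored window lies, but its shape is deterministic. If $y_0<a$, then $\rho<0$. A neuron started below the threshold thus stores its first patterns permanently with the wrong sign.

### 3.4 Capacity and comparison with Oja's rule

Take $a\le1/8$ and $y_0\ge y_-$, and prescribe an accuracy $\Phi(z)$ with $z>0$. By Theorem 3.3, the window on which the limiting accuracy is at least $\Phi(z)$ has length
$$
\frac N\gamma\,\bigl|\{s:\rho(s)^2\ge\theta\}\bigr|,\qquad \theta=\frac{z^2}{(1-2\sigma)^2\gamma}.
$$
We define the *capacity* as the maximum of this length over $\gamma$, at fixed $a$. It equals
$$
\kappa\,\frac{(1-2\sigma)^2N}{z^2},\qquad \kappa=\sup_{\theta>0}\theta\,\bigl|\{\rho^2\ge\theta\}\bigr| .
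$$
For Oja's rule in its stationary state, the retention curve at age $s>0$ is $\sqrt2e^{-s}$. This gives $\kappa=1/e$, the classical factor for exponential forgetting (see Derrida and Nadal (1987)).

**Theorem 3.4.** *Suppose that $0<a\le1/8$ and $y_0\ge y_-$. Then $\rho$ is strictly log-concave and $\kappa>1/e$. For $a=1/8$, the curve is given by*
$$
\rho^2=\frac{q^2(2+q)}{(1+q)^2}e^{-q},\qquad s=\mathrm{const}-q-\frac12\log\frac q{2+q},\qquad q>0,
$$
*and $\kappa>0.458>1.24/e$.*

## 4 Discussion

Under random input, the Allee factor gives the neuron a critical period that ends without an external signal. Decay erases the patterns shown long before freezing, and those shown long after are barely written. The patterns in between are kept forever.

This gives a precise form to the capacity advantage proposed in Kwessi (2025). A bell-shaped curve spends the available weight norm more evenly than an exponential one. The price is that the neuron learns nothing afterwards. Its capacity also cannot exceed the value $\kappa=1$ of a Hebbian rule stopped externally at the best moment.

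The results apply to each neuron of a layer, provided that each is gated by the norm of its own incoming weights. They do not cover a threshold shared between neurons, repeated or correlated patterns, recurrent retrieval, or eligibility traces. We have not determined the prefactor in Theorem 3.2(c) or the value of $a$ that maximizes capacity.

## Appendix

### Preliminaries

Write $\mathbb E_t$ for expectation given the first $t$ patterns, and put $Z=\langle w_t,\xi_{t+1}\rangle/\|w_t\|$. Then
$$
\mathbb E_tZ=0,\qquad \mathbb E_tZ^2=1,\qquad |Z|\le\sqrt N,\qquad \mathbb E_te^{\lambda Z}\le e^{\lambda^2/2}.
$$
Taking squared norms in (2.2) gives
$$
\frac{y_{t+1}}{y_t}=1+\epsilon h_tJ,\qquad y_{t+1}-a=(y_t-a)(1+\epsilon J),\tag{A.1}
$$
where
$$
J=\frac{h_t}{y_t}-2+\epsilon h_t+(1-\epsilon h_t)\frac{2Z}{\sqrt{\gamma y_t}} .
$$

Put $x=\log y$, and define $x_t,x_*,x_\pm$ accordingly. Let
$$
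B(x)=h\left(\frac hy-2\right),\qquad S(x)=\frac{2h}{\sqrt{\gamma y}} .
$$
On any region where $y$ is bounded away from $0$, both functions are bounded and Lipschitz in $x$. On such a region, for large $N$, (A.1) gives $|x_{t+1}-x_t|\le C\epsilon(1+|Z|)=O(N^{-1/2})$. For any $F$ with bounded Lipschitz derivative, it also gives
$$
F(x_{t+1})-F(x_t)=\epsilon F'(x_t)\bigl(B(x_t)+S(x_t)Z\bigr)+O\bigl(\epsilon^2(1+Z^2)\bigr).\tag{A.2}
$$
In all large-$N$ estimates, constants are independent of $N$ and of the direction of $w_t$.

### Proof of Theorem 3.1

**Lemma A.1.** *Under (3.1), there is $\delta_0\in(0,a)$, independent of $N$ for large $N$, with the following property. Let $\tau=\inf\{t:|y_t-a|>\delta_0\}$. If $|y_0-a|\le\delta\le\delta_0$, then*
$$
\mathbb P(\tau<\infty)\le\delta/\delta_0,\qquad \mathbb E\bigl[|y_t-a|;\,t<\tau\bigr]\le\delta(1-\epsilon)^t .
$$

*Proof.* At $y_t=a$ we have $1+\epsilon J\ge1-2\epsilon-2\sqrt{\epsilon/a}>0$ and $\mathbb E_tJ=-2$. Choose $\delta_0$ so that $1+\epsilon J>0$ and $\mathbb E_tJ\le-1$ whenever $|y_t-a|\le\delta_0$. By (A.1), $\mathbb E_t|y_{t+1}-a|\le(1-\epsilon)|y_t-a|$ for $t<\tau$. The maximal inequality for nonnegative supermartingales gives the first bound, and iteration gives the second. ∎

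**Admissibility.** If $y_t>a$, then $0<h_t<1$, so again $1+\epsilon J\ge1-2\epsilon-2\sqrt{\epsilon/a}>0$. The exterior of the sphere is therefore invariant. Points of the sphere are fixed.

For a given finite pattern sequence, $w_t$ is a rational function of $w_0$ that equals $w_0$ on the sphere. It is not identically zero, so it vanishes only on a null set. There are countably many such sequences.

**Convergence.** Let $\mathcal E$ be the event $\sum_t(1-\epsilon/2)^{-t}|y_t-a|<\infty$. On $\mathcal E$, summing (2.2) gives the conclusions of the theorem. By Lemma A.1, $\mathbb P_w(\mathcal E)\ge1/2$ from any state $w$ with $|y-a|\le\delta_0/2$.

The event $\mathcal E$ is shift invariant, so Lévy's zero-one law gives $\mathbb P_{w_t}(\mathcal E)\to\mathbf 1_{\mathcal E}$. It suffices to bound $\mathbb P_w(\mathcal E)$ away from zero over all reachable states $w$.

*Case 1: $y_0>a$.* Each step of (2.2) is a convex combination, so
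$$
\|w_t\|_\infty\le\max(1,\|w_0\|_\infty).\tag{A.3}
$$
With probability at least $2^{-N}$, we have $\xi_{t+1,i}w_{t,i}\le0$ for every $i$. In that case
$$
\|w_{t+1}\|_\infty\le\max(\|w_t\|_\infty-\epsilon h_t,\ \epsilon).
$$
If $y_t$ stayed above $a+\delta_0/2$, a bounded number of consecutive steps of this kind would give $\|w_t\|_\infty\le\epsilon$. This would force $y_t\le\epsilon<a$, which is impossible. So the chain reaches $(a,a+\delta_0/2]$ with probability bounded below, and $\mathbb P(\mathcal E)=1$.

*Case 2: $y_0<a$.* With probability at least $1/2$ we have $Z\le0$. When $h_t<0$, (A.1) then gives $y_{t+1}/y_t\ge1-2\epsilon h_t$, that is,
$$
a-y_{t+1}\le(1-2\epsilon)(a-y_t).
$$
A bounded number of such steps leads to $y_t\ge a-\delta_0/2$. From there $\mathbb P_w(\mathcal E)\ge1/2$, by Lemma A.1 or Case 1. ∎

### Proof of Theorem 3.2

Part (a) follows from the next lemma with $R=R_0$.

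**Lemma A.2.** *Fix $R\ge0$ with $Y(-R)$ defined. Take any sequence of admissible initial vectors with $y_0\to Y(-R)$, and put $s_t=\epsilon t-R$. Then, in probability, $\epsilon T\to R$ and*
$$
\Bigl\|w_\infty-D(-R)w_0-\epsilon\sqrt a\sum_{t\ge1}\rho(s_t)\xi_t\Bigr\|\to0 .\tag{A.4}
$$
*Moreover, $\|w_\infty-w_{\lfloor L/\epsilon\rfloor}\|\to0$ in probability as $N\to\infty$ and then $L\to\infty$.*

*Proof.* Let $n=\lfloor L/\epsilon\rfloor$. Sum (A.2) with $F(x)=x$, stopping if $x_t$ leaves a compact neighborhood of the range of $\log Y$ on $[-R,\infty)$. Up to time $n$, the martingale term has variance $O(\epsilon)$, and the total error has mean absolute value $O(\epsilon)$. The inequalities of Doob and Gronwall give
$$
\max_{t\le n}|y_t-Y(s_t)|\to0\quad\text{in probability}.
$$
Since $Y$ is strictly monotone, $\epsilon T\to R$.

The linearization of (2.3) at $a$ has eigenvalue $-2$, so $H$ decays exponentially as $s\to\infty$. Put $d_t=D(s_t)$ and $e_t=h_t-H(s_{t+1})$. Since $d_t=d_{t+1}(1-\epsilon H(s_{t+1}))+O(\epsilon^2)$, we get
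$$
d_{t+1}w_{t+1}-d_tw_t=\epsilon\sqrt a\,\rho(s_{t+1})\xi_{t+1}+\epsilon d_{t+1}e_t(\xi_{t+1}-w_t)+O(\epsilon^2)w_t .
$$
Fix $\delta>0$. With probability tending to one, $|e_t|\le\delta$ and $\|w_t\|\le C$ for all $t<n$. The terms in $w_t$ then sum to $O(\delta L)+o(1)$ in norm. The martingale $\epsilon\sum_{t<n}d_{t+1}e_t\mathbf 1_{\{|e_t|\le\delta\}}\xi_{t+1}$ has second moment at most $C\epsilon^2\delta^2Nn=O(\delta^2L)$. As $\delta$ is arbitrary,
$$
\Bigl\|d_nw_n-d_0w_0-\epsilon\sqrt a\sum_{t\le n}\rho(s_t)\xi_t\Bigr\|\to0\quad\text{in probability}.
$$

Now let $L\to\infty$. Then $d_n\to1$, and the tail of the series in (A.4) has limiting second moment $\gamma a\int_{L-R}^\infty\rho^2\to0$.

It remains to control $w_\infty-w_n$. Given $\delta\in(0,\delta_0)$ and $L$ large, $|y_n-a|\le\delta$ with probability tending to one. Apply Lemma A.1 from time $n$. Outside an event of conditional probability at most $\delta/\delta_0$,
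$$
w_\infty-w_n=\epsilon\sum_{t\ge n}\mathbf 1_{\{t<\tau\}}h_t(\xi_{t+1}-w_t).
$$
The part in $\xi$ has second moment at most $C\epsilon^2N\delta/\epsilon=O(\delta)$. The part in $w$ has mean norm $O(\delta)$. This proves the remaining assertions. ∎

For the other parts, note that $2B/(\gamma S^2)=\frac12-y/h$ and $y_\pm-a=2y_\pm^2$. Writing $B_+=\max(B,0)$, we have for $a\le1/8$
$$
\int_{x_*}^\infty\frac{2B_+}{\gamma S^2}\,dx=\int_{y_-}^{y_+}\left(\frac1{2y}-1-\frac a{y-a}\right)dy=\left(\frac12-2a\right)\log\frac{y_+}{y_-}-\frac r2=I.\tag{A.5}
$$

**Upper bound in (c).** This argument also covers $a=1/8$, where $I=0$. We first show that the weights spread over many coordinates, and then tilt the patterns against them.

Put $M_t=N\sum_iw_{t,i}^4\ge\gamma^2y_t^2$ and $h_*=h(y_*)>0$. For $t<T$, the gain $g=\epsilon h_t$ lies in $[\epsilon h_*,\epsilon]$. Consider any law of the patterns with $w_{t,i}\mathbb E_t\xi_{t+1,i}\le0$. The odd terms in the expansion of $w_{t+1,i}^4$ have nonpositive mean, so for large $N$
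$$
\mathbb E_tw_{t+1,i}^4\le(1-g)^4w_{t,i}^4+6g^2w_{t,i}^2+g^4\le(1-2g)w_{t,i}^4+10g^3 .
$$
Here we used $(1-g)^4\le1-3g$ and $6g^2w^2\le gw^4+9g^3$. Hence
$$
\mathbb E[M_t;\,t<T]\le(1-2\epsilon h_*)^tM_0+5\gamma^2/h_* .\tag{A.6}
$$
By (A.3), every reachable state has $M=O(N^2)$. After $N^2$ steps from such a state, with probability at least $1/2$, either $T$ has occurred or $M\le12\gamma^2/h_*$.

Restart from a state of the latter kind, so that $x_*<x_0\le C$. Fix $\delta>0$, and on $[x_*,\infty)$ put
$$
\lambda=-\frac{2B_+}{S}-\delta,\qquad G=-(B+S\lambda)=|B|+\delta S .
$$
Both functions are bounded and Lipschitz. Also $\inf G>0$, because $S>0$ and $B\to-2$ at infinity.

Let $n=\lfloor N^{3/2}\rfloor$. Define a law $\mathbb Q$ as follows. For $t<T\wedge n$, the coordinates of $\xi_{t+1}$ are conditionally independent with means $\tanh(\lambda(x_t)w_{t,i}/\|w_t\|)$. Later patterns are uniform. Under $\mathbb Q$, estimate (A.6) holds, and for $t<T\wedge n$,
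$$
\mathbb E_t^{\mathbb Q}Z=\lambda+O(M_t/N),\qquad \mathbb E_t^{\mathbb Q}Z^2\le1+\lambda^2 .
$$
Let $F$ be increasing with bounded Lipschitz derivative, extended linearly below $x_*$. Summing (A.2), whose errors total $O(n/N^2)$ in mean by (A.6), gives
$$
\epsilon\,\mathbb E^{\mathbb Q}\sum_{t<T\wedge n}(F'G)(x_t)\le F(x_0)-F(x_*)+O(N^{-1/2}).\tag{A.7}
$$
The choice $F'=1/G$ yields $\mathbb E^{\mathbb Q}(T\wedge n)=O(N)$, so $\mathbb Q(T\le n)\to1$.

Since $p\tanh p-\log\cosh p\le p^2/2$, each tilted step has relative entropy at most $\lambda^2/2$. Take $F'=\lambda^2/(2G)$ in (A.7). From $|\lambda|S\le2G$ we get $F'\le2B_+/S^2+\delta/S$. By (A.5),
$$
\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\le N\bigl(I+C\delta+o(1)\bigr),
$$
with $C$ independent of $\delta$.

Apply the entropy inequality $\mathbb Q(E)\log(1/\mathbb P(E))\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2$ to $E=\{T\le n\}$. Together with the first $N^2$ steps, it shows that
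$$
\mathbb P_w(T\le2N^2)\ge e^{-N(I+C\delta+o(1))}
$$
uniformly over reachable states $w$. By the Markov property, and since $\delta$ is arbitrary, $\mathbb ET\le e^{N(I+o(1))}$.

**Lower bound in (c).** Define $V$ on $[x_*,\infty)$ by
$$
V(x_+)=0,\qquad V'=\min\left(-\frac{2B}{\gamma S^2},\ \ell\right),
$$
where $\ell>0$. Then $V$ decreases from $I$ to $0$ on $[x_-,x_+]$ and increases afterwards. Choose $\ell$ so small that $V(x_0)<I$. The derivative $V'$ is bounded and Lipschitz, and $\gamma S^2V'^2/2\le-V'B$.

Fix $\vartheta\in(0,1)$. After multiplication by $N$, the error in (A.2) is $O((1+Z^2)/N)$, which is bounded. The sub-Gaussian bound on $Z$ therefore gives, for $x_t\ge x_-$,
$$
\mathbb E_te^{N\vartheta(V(x_{t+1})-V(x_t))}\le e^{\gamma\vartheta(1-\vartheta)(V'B)(x_t)}+C/N .\tag{A.8}
$$

Fix $\delta>0$ and $\bar x\in(x_-,\min(x_0,x_+))$ with $V(\bar x)>V(x_0)$. Let $\bar T\le T$ be the first time that $x_t\le\bar x$. On $[\bar x,\infty)\cap\{V>\delta\}$, the function $V'B$ is negative and bounded away from zero. For large $N$, the right side of (A.8) is thus at most $1$ on that set, and at most $2$ elsewhere. Consequently
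$$
\mathbb Ee^{N\vartheta V(x_{t\wedge\bar T})}\le e^{N\vartheta V(x_0)}+te^{N\delta}.
$$
Steps have size $O(N^{-1/2})$, so $V(x_{\bar T})\ge V(\bar x)$ for large $N$. Markov's inequality now shows that
$$
\mathbb P\bigl(T\le e^{N(\vartheta V(\bar x)-2\delta)}\bigr)\to0 .
$$
Let $\bar x\downarrow x_-$, $\vartheta\uparrow1$ and $\delta\downarrow0$. With the upper bound, this proves (c).

**Part (b).** Put $p=\log(4y)$ and $m=\min(|p|,1)$. For $a=1/8$ we have $B=-2h(1-e^{-p})^2$, and $h=1/2$ at $p=0$. Uniformly for $y\ge y_*$,
$$
B=-p^2(1+O(m)),\qquad B\le-cm^2,\qquad \tfrac\gamma2(B^2+S^2)=2+O(m).
$$
By (A.2), the increment $\Delta=p_{t+1}-p_t$ satisfies
$$
\mathbb E_t\Delta=\epsilon B+O(\epsilon^2),\quad \mathbb E_t\Delta^2=\epsilon^2(B^2+S^2)+O(\epsilon^3),\quad \mathbb E_t|\Delta|^3=O(\epsilon^3).
$$

Define
$$
\psi(z)=\frac12\int_z^\infty e^{(z^3-\zeta^3)/6}\,d\zeta=\frac12\int_0^\infty e^{-q(z+q/2)^2/2-q^3/24}\,dq .
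$$
The first form gives $2\psi'-z^2\psi=-1$. In the second, the exponent is at most $-cq(z^2+q^2)$. This shows, with differentiation under the integral, that $(1+z^2)\psi$, $\psi'$ and $\psi''$ are bounded. Integrating first in $z$,
$$
\int_{\mathbb R}\psi=\frac12\int_0^\infty\sqrt{\frac{2\pi}q}\,e^{-q^3/24}\,dq=3^{-5/6}\sqrt\pi\,\Gamma(1/6).
$$

Let $f(p)=N^{1/3}\int_{-\infty}^{N^{1/3}p}\psi$. For $t<T$ and $z=N^{1/3}p_t$, Taylor's formula gives
$$
\epsilon^{-1}\mathbb E_t[f(p_{t+1})-f(p_t)]=-z^2\psi(z)+2\psi'(z)+O(m_t+N^{-1/3})=-1+O(m_t+N^{-1/3}).
$$
Put $\Theta=\epsilon\,\mathbb ET$, which is finite by the upper bound above. Optional stopping for $p_t$ gives $\epsilon\,\mathbb E\sum_{t<T}m_t^2\le C(1+\epsilon\Theta)$. By Cauchy–Schwarz,
$$
\epsilon\,\mathbb E\sum_{t<T}m_t\le C\bigl(\sqrt\Theta+N^{-1/2}\Theta\bigr).
$$
Optional stopping for $f(p_t)$ then gives
$$
f(p_0)-\mathbb Ef(p_T)=\Theta+O\bigl(\sqrt\Theta+N^{-1/3}\Theta\bigr).
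$$
Since $p_0>0>\log(4y_*)\ge p_T$, the left side is $N^{1/3}(\int\psi+o(1))$. Hence $\Theta\sim N^{1/3}\int\psi$, which is (b). ∎

### Proof of Theorem 3.3

From (2.3) and $D'=HD$, we get $(YD^2)'=a\rho^2$. Therefore
$$
Y(-R)D(-R)^2+a\int_{-R}^\infty\rho^2=a.\tag{A.9}
$$
If $y_0\ge y_-$, then $Y(-R)\to y_-$ and $H(-R)\to2y_->0$ as $R\to\infty$. So $D(-R)\to0$ and $\int\rho^2=1$.

*Case 1: $y_0<y_-$.* Take $R=R_0$ in Lemma A.2, and put
$$
\bar w=D(-R)w_0+\epsilon\sqrt a\sum_{t\ge1}\rho(s_t)\xi_t,\qquad \tilde\xi_t=v_t\tilde{\mathbf u}_t,\qquad X_t=\langle\bar w,\tilde\xi_t\rangle .
$$
Since $\epsilon T\to R$, we may replace the random window by $\mathcal W=\{t:\alpha<s_t\le\beta\}$.

For distinct $t,t'\in\mathcal W$, the pair $(X_t,X_{t'})$ is the sum of the $N$ independent vectors $(\bar w_i\tilde\xi_{t,i},\bar w_i\tilde\xi_{t',i})$. Their moments are as follows.

- The mean of $\bar w_i\tilde\xi_{t,i}$ is $(1-2\sigma)\epsilon\sqrt a\,\rho(s_t)$.
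- The second moments of either component sum to $\mathbb E\|\bar w\|^2$, which tends to $\gamma a$ by (A.9).
- Each mixed moment is $2(1-2\sigma)^2\epsilon^2a\rho(s_t)\rho(s_{t'})=O(N^{-2})$.
- The fourth moments sum to $O(\|w_0\|_\infty^2+N^{-1})=o(1)$.

By Lyapunov's central limit theorem, uniformly in $t\ne t'$, the variables $X_t$ and $X_{t'}$ are asymptotically independent and normal. The mean of $X_t$ is $(1-2\sigma)\gamma\sqrt a\,\rho(s_t)$, and its limiting variance is $\gamma a$. By Chebyshev's inequality, for each real $b$, the fraction of $t\in\mathcal W$ with $X_t>b$ converges in probability to
$$
\frac1{\beta-\alpha}\int_\alpha^\beta\Phi\left(\frac{(1-2\sigma)\gamma\sqrt a\,\rho(s)-b}{\sqrt{\gamma a}}\right)ds.\tag{A.10}
$$

We now pass from $\bar w$ to $w_\infty$. A $k\times N$ matrix of independent uniform signs has operator norm at most $C(\sqrt k+\sqrt N)$ with probability tending to one (Vershynin (2018), Theorem 4.4.5). Apply this to the rows $\tilde\xi_t$, $t\in\mathcal W$. With probability tending to one,
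$$
\frac{\#\{t\in\mathcal W:|\langle w_\infty-\bar w,\tilde\xi_t\rangle|>\delta\}}{\#\mathcal W}\le\frac{C\|w_\infty-\bar w\|^2}{\delta^2},\tag{A.11}
$$
where $C$ depends only on $\gamma$ and $\beta-\alpha$. The right side tends to zero by (A.4). The retrieved fraction is therefore asymptotically between the values of (A.10) at $b=\delta$ and $b=-\delta$. Let $\delta\to0$.

*Case 2: $y_0\ge y_-$.* Fix $R>|\alpha|$, and restart the chain at the first time that $y_t\le Y(-R)$. This time is finite by Theorem 3.1 and is at most $T$. At this time, $y_t=Y(-R)+O(N^{-1/2})$. Lemma A.2 holds for every sequence of such starting vectors, hence uniformly over them. By the strong Markov property, it applies to the restarted chain.

Repeat Case 1 with the term $D(-R)w_0$ omitted from $\bar w$, so that no condition on its coordinates is needed. The limiting variance in (A.10) becomes $\gamma a\int_{-R}^\infty\rho^2$. In (A.11), we now have $\|w_\infty-\bar w\|\le D(-R)\sqrt{\gamma y_-}+o(1)$ in probability. Let $N\to\infty$, then $R\to\infty$, and finally $\delta\to0$. ∎

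### Proof of Theorem 3.4

Substituting $Y=a/(1-H)$ in (2.3) gives
$$
H'=\frac{H(1-H)\bigl(H(1-H)-2a\bigr)}a,\qquad (\log\rho)'=\frac{H'}H+H=\frac{H(1-H)^2}a-2+3H .
$$
Here $H$ decreases strictly from $2y_-\le1/2$ to $0$, so $H(1-H)<2a$. It follows that
$$
(1-H)(1-3H)+3a>(1-H)\left(1-\tfrac32H\right)>0,
$$
and hence
$$
(\log\rho)''=\frac{(1-H)(1-3H)+3a}{a}\,H'<0 .
$$

Let $\mu=\max\rho^2$ and $\Lambda(z)=|\{\rho^2\ge\mu e^{-z}\}|$. Since $\rho$ is strictly log-concave, $\Lambda$ is strictly concave on $[0,\infty)$. The layer-cake formula and Jensen's inequality give
$$
1=\int\rho^2=\mu\int_0^\infty\Lambda(z)e^{-z}\,dz<\mu\Lambda(1).
$$
Taking $\theta=\mu/e$ shows that $\kappa>1/e$.

For $a=1/8$, put $q=2H/(1-2H)$. Then $q'=-q(2+q)/(1+q)^2$, which integrates to the stated formula for $s$. Also
$$
2\int_s^\infty H=\int_0^q\frac{1+\zeta}{2+\zeta}\,d\zeta=q-\log(1+q/2).
$$
So $D^2=(1+q/2)e^{-q}$, and $\rho^2=8H^2D^2$ has the stated form.

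At $q=0.5$ and $q=2.7$, the values of $\rho^2$ are approximately $0.16848$ and $0.16820$. By log-concavity, $\rho^2>0.168$ between these points. The corresponding $s$-interval has length $2.2+\frac12\log\frac{135}{47}>2.727$. Therefore $\kappa>0.168\times2.727>0.458$. ∎
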